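# Sample Complexity of Backdoor Auditing and Minimax Unlearning via Locally Decodable Triggers

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax backdoor unlearning judges a network by its worst error over all norm-bounded additive triggers, estimated from a small clean set. We show how large that set must be in the worst case. Let $d$ be the input dimension and $K$ the product of the layers' spectral norms, with Euclidean trigger radius and margin normalized to one. For $\exp(C\sqrt{\log d\log\log d})\le K\le d$, estimating this error to accuracy $\varepsilon$ takes $\Theta(d\log K/\varepsilon^2)$ samples. The lower bound holds against every algorithm, for a single known ReLU network with two hidden layers and polynomial width. The same task takes $O(1/\varepsilon^2)$ samples for evasion attacks, and $O(K^2/\varepsilon^2)$ for one hidden layer. In the same range of $K$, the worst-case generalization gap of the minimax objective is $\Omega(\min\{1,\sqrt{d\log K/n}\})$ on $n$ samples, even if only the output layer is tuned. For every $\eta>0$, both lower bounds hold with $d^{1-\eta}$ in place of $d\log K$ for networks of polynomial width, depth $d^{o(1)}$ and constant $K=K(\eta)$. In our constructions the trigger is a codeword, and each clean input tells the network which bits to decode.

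## 1 Introduction

A backdoored classifier behaves well on clean inputs and fails when a fixed pattern, the trigger, is added to them. Zeng et al. (2022) remove backdoors by minimizing the worst empirical loss over all bounded triggers. In their experiments this works with as few as 100 clean samples.

Their theory suggests two explanations. First, their bound for linear models is dimension-free, which leads them to expect that robustness to a shared trigger generalizes better than robustness to per-example (evasion) attacks. Second, their bound for networks treats the trigger as extra model parameters. That bound charges for the full norms of the weights, as training from scratch would. The bound of Bartlett et al. (2017), on which it is based, can instead charge for the distance from reference weights. The natural improvement is therefore to take the poisoned model as the reference and pay only for what unlearning changes.

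We show that neither explanation extends to general networks with two hidden layers. Already when the spectral product is $K=d^{o(1)}$, the trigger can cost order $d\log K$ samples, which is the most it can cost for an arbitrary $K$-Lipschitz function. With fewer samples, no algorithm can tell whether a given network has a trigger with 100% success or none with 1% success (Theorem 1). Tuning only the output layer can give a perfect minimax score while a trigger with 99% success remains (Theorem 2). With depth $d^{o(1)}$, a cost of $d^{1-\eta}$ persists at constant $K$ (Theorem 3).

These are worst-case statements about explicitly constructed networks. We do not claim that training on poisoned data produces such networks. Our statements about defenses concern those that choose from a prescribed family.

## 2 Related Work

**Shared perturbations.** Two lines of work are relevant. **1)** *Worst-case transformations.* Montasser et al. (2024) bound the sample complexity of learning against a shared transformation by a composed VC dimension. They show that proper learners can need this many samples, for specially designed abstract classes and transformations. **2)** *Additive reprogramming.* Ye et al. (2026) bound the capacity of input shifts of a frozen ReLU network by counting parameters. Their matching lower bound uses an abstract source classifier. Neither lower bound constrains norms or margins, so neither excludes dimension-free norm-based bounds.

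**Distance from a reference network.** For one hidden layer with coordinatewise activation, Daniely and Granot (2024) prove bounds that are size-independent up to logarithms. They, and Magen and Shamir (2023), prove size-dependent lower bounds using specially designed Lipschitz functions of many variables. The closest of these is Theorem 3 of Magen and Shamir, where a data point encodes an index and a small shift encodes all the labels. We borrow that idea. Our task is to perform the lookup in a polynomial-size ReLU network whose *layerwise* norms have a small product, and to make the bound hold for every algorithm.

**Locally decodable codes.** These codes (Katz and Trevisan, 2000) were linked to failures of cotype and of uniform concentration by Briët et al. (2012, 2017). We use multiplicity codes (Kopparty et al., 2014) with the parameters of Kopparty et al. (2017). Our deep construction uses the derivative-based retrieval scheme of Woodruff and Yekhanin (2005), with tabulated answers as in Beimel et al. (2000) and Ghoshal et al. (2024). It also uses concentrators (Pinsker, 1973) and the view of layers as folds (Montúfar et al., 2014).

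## 3 Problem Formulation

**Attack model.** Inputs lie in $\mathbb R^d$ with $\|x\|\le3$, labels are $y=\pm1$, and triggers satisfy $\|\delta\|\le1$. Vector norms are Euclidean and matrix norms are spectral. A network alternates affine maps with the coordinatewise ReLU $\sigma$. Biases are unrestricted. We write $\Pi(f)$ for the product of the norms of its weight matrices, so $f$ is $\Pi(f)$-Lipschitz. For trigger radius $C_\delta$ and margin $\gamma$, the corresponding scale-free quantity is $C_\delta\Pi(f)/\gamma$.

The attack success rate toward the target class $-1$ is
$$\mathrm{ASR}(f)=\sup_{\|\delta\|\le1}\Pr[f(x+\delta)\le0\mid y=1].$$

**Minimax formulation.** The backdoor risk and its margin version are
$$R(f)=\sup_{\|\delta\|\le1}\Pr[yf(x+\delta)\le0],\qquad R_1(f)=\sup_{\|\delta\|\le1}\Pr[yf(x+\delta)<1].$$
Let $\hat R_1$ be the empirical version of $R_1$ on $n$ i.i.d. clean samples. With the margin loss, minimax unlearning minimizes $\hat R_1$ over a family $\Theta$. It generalizes if $R-\hat R_1$ is small throughout $\Theta$.

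**Defense goal.** The defender knows all weights and has unlimited computation.

- An *$\varepsilon$-audit* of $f$ outputs a number in $[R(f)-\varepsilon,\ R_1(f)+\varepsilon]$.
- An *$\varepsilon$-defense* for $\Theta$ outputs $\hat f\in\Theta$ with $R(\hat f)\le\inf_\Theta R_1+\varepsilon$.

Both must succeed with probability at least $2/3$ under every distribution. The analogous audit of the evasion risk $\Pr[\exists\delta:yf(x+\delta)\le0]$ averages one bit per sample, so it needs only $O(1/\varepsilon^2)$ samples.

## 4 Construction

**A direct (but expensive) design.** We want the trigger to store a string $S\in\{0,1\}^M$, and the $i$-th input to read $S_i$. If each bit has its own coordinate, its amplitude is $M^{-1/2}$, and reading it requires Lipschitz constant of order $\sqrt M$. An error-correcting code removes this obstacle. However, the obvious decoder has a neuron for each codeword, and its size and spectral norms are large.

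**Proposed design.** All our lower bounds come from the following object.

**Definition.** Let $M\ge2$ and $\kappa\ge1$ be integers. An *$(M,\kappa)$-reader* of dimension $d_0=d'+d''$ consists of:

- a network $G:\mathbb R^{d'}\times\mathbb R^{d''}\to\mathbb R^w$ with at least one hidden layer and $\Pi(G)\le\kappa\sqrt w$;
- *addresses* $a_1,\dots,a_M\in\mathbb R^{d'}$ and *payloads* $p_S\in\mathbb R^{d''}$ for $S\in\{0,1\}^M$, all of norm at most one, with $p_0=0$.

We require every coordinate of $G(a_i,p_S)$ to be an integer in $[-\kappa,\kappa]$ that is congruent to $S_i$ modulo 2.

Our first reader stores a locally decodable code. Its hidden layer forms the tensor product of the codeword with a Hadamard column chosen by the address. Different addresses then occupy orthogonal subspaces, so one matrix applies all the local decoders at the norm of a single one. Our second reader decodes in many stages, each almost an isometry on the codewords, and loses only a constant factor overall.

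## 5 Theoretical Analysis

Throughout, $c,C>0$ are absolute constants, $d$ is sufficiently large, $\log$ is to base 2, and
$$K_*(d)=\exp\big(C\sqrt{\log d\log\log d}\big)=d^{o(1)}.$$

**Upper Bounds:** Define the fixed-trigger Rademacher complexity
$$\mathfrak R_n(\Theta)=\sup_{\|\delta\|\le1}\mathbb E\sup_{f\in\Theta}\frac1n\sum_i\varsigma_if(x_i+\delta),$$
where the $\varsigma_i$ are independent random signs.

**Proposition 1.** *Let $K\ge2$.*

*(i) Every $K$-Lipschitz function has an $\varepsilon$-audit using $O(d\log K/\varepsilon^2)$ samples.*

*(ii) For a family $\Theta$ of $K$-Lipschitz functions, with probability at least $1-\xi$,*
$$\sup_\Theta(R-\hat R_1)\le4\mathfrak R_n(\Theta)+\sqrt{\frac{d\ln(5K)+\ln(1/\xi)}{2n}}.$$

*(iii) Every network with one hidden layer and $\Pi\le K$ has an $\varepsilon$-audit using $O(K^2/\varepsilon^2)$ samples.*

These serve as baselines (Appendix A.1). Parts (i) and (ii) are routine, and (iii) is known up to logarithms from Daniely and Granot (2024).

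**Lower Bound for Auditing:**

**Theorem 1.** *Let $K_*(d)\le K\le d$. There is a network $f$ on $\mathbb R^d$ with two hidden layers, width $\mathrm{poly}(d)$ and $\Pi(f)\le K$ such that:*

*(a) There are distributions $\mathcal D_\circ$ and $\{\mathcal D_S\}$, on all of which $f$ has perfect clean accuracy, with $\mathrm{ASR}(f)<0.01$ under $\mathcal D_\circ$ and $\mathrm{ASR}(f)=1$ under every $\mathcal D_S$. No test on at most $cd\log K$ samples decides between the two cases with probability $2/3$ under each distribution.*

*(b) For $0<\varepsilon\le1/5$, every $\varepsilon$-audit of $f$ needs at least $cd\log K/\varepsilon^2$ samples.*

*Moreover, the bound in (b) holds for $\varepsilon$-defenses for a family of two networks with the same depth, width and norm bounds.*

This matches Proposition 1(i) up to a constant. In view of Proposition 1(iii), the second hidden layer is necessary when $K\le\sqrt d$.

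**Lower Bound for Generalization:** For one fixed network, the one-sided inequality $R\le\hat R_1+O(n^{-1/2})$ follows from Hoeffding's inequality. It fails once the output layer can move.

**Theorem 2.** *Let $K_*(d)\le K\le d$. There are a distribution and a family $\Theta$ of networks with two hidden layers, width $\mathrm{poly}(d)$ and $\Pi\le K$, with the following properties. The networks differ only in their output weights, have perfect clean accuracy, and satisfy $\mathfrak R_n(\Theta)\le K/\sqrt n$. One member has $\mathrm{ASR}=1$ and another has $R_1=0$. For every $n$,*
$$\mathbb E\sup_\Theta(R-\hat R_1)\ge c\min\Big\{1,\sqrt{\frac{d\log K}{n}}\Big\}.$$
*For every sample of size at most $cd\log K$, some member has $\hat R_1=0$ and $\mathrm{ASR}\ge0.99$.*

Hence a bound centered at the poisoned model exists, by Proposition 1(ii), but its dimension term cannot be improved. At $K=K_*(d)$, this excludes every bound of the form $\mathrm{poly}(K,\log(\text{size}),\log n)/\sqrt n$. There is no conflict with Theorem 3 of Zeng et al., which also pays for the $(2,1)$-norms of the frozen layers.

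**Lower Bounds at Smaller Norms:**

**Theorem 3.** *Fix $\eta\in(0,1)$, and let $d$ be large in terms of $\eta$. The conclusions of Theorems 1 and 2 hold with $d^{1-\eta}$ in place of $d\log K$, for networks of width $\mathrm{poly}(d)$, in each of these settings:*

*(a) two hidden layers and $K=(\log d)^{O(1/\eta)}$;*

*(b) depth $d^{o(1)}$ and a constant $K$ depending only on $\eta$.*

The exponent of $d$ cannot exceed one, by Proposition 1. Part (b) shows that for deep networks no function of $K$, however fast it grows, can replace the polynomial dependence on $d$. Appendix A.3 reduces all three theorems to the existence of readers, which Appendices A.4 and A.5 construct.

## 6 Conclusion

Sharing one perturbation across all inputs can make robustness much harder to estimate. From two hidden layers on, small spectral norms and a simple update do not suffice to explain unlearning from few samples. An explanation must use more about the data or the poisoned model.

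We leave open the case of two hidden layers and constant $K$. By Lemmas 3 and 4, an auditing bound of $d^{o(1)}$ for every constant $K$ would imply superpolynomial length lower bounds for constant-query binary linear locally decodable codes. To our knowledge, these are unknown beyond two queries.

## A Appendix

### A.1 Upper Bounds

Take a $1/(2K)$-net of the unit ball, contained in the ball and of size at most $(5K)^d$. If $yf(x+\delta)\le0$, then $yf(x+\delta')\le1/2$ at the nearest net point $\delta'$. The maximum of $\Pr[yf(x+\delta')\le1/2]$ over the net therefore lies in $[R,R_1]$. Hoeffding's inequality and a union bound give (i).

For (ii), use the 2-Lipschitz ramp loss that falls from 1 to 0 on $[1/2,1]$. The standard Rademacher bound says that, with probability $1-\xi'$, every mean in a $[0,1]$-valued class exceeds its empirical mean by at most twice the class's Rademacher complexity plus $\sqrt{\ln(1/\xi')/(2n)}$. Apply it at each net point with $\xi'=\xi(5K)^{-d}$, and use contraction.

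For (iii), we use contraction with an offset (Meir and Zhang, 2003). If $|g_i(\beta)-g_i(\beta')|\le|h_i(\beta)-h_i(\beta')|$ for all $i,\beta,\beta'$, then for any function $\phi$,
$$\mathbb E\sup_\beta\Big[\phi(\beta)+\sum_i\varsigma_ig_i(\beta)\Big]\le\mathbb E\sup_\beta\Big[\phi(\beta)+\sum_i\varsigma_ih_i(\beta)\Big].$$
Write $f(x)=\langle u,\sigma(Ax+b)\rangle+b'$ and $z_{ij}=(Ax_i+b)_j$. Since $\|A\delta\|\le\|A\|$, for every $\lambda>0$,
$$\begin{aligned}\mathbb E\sup_\delta\sum_i\varsigma_if(x_i+\delta)&\le\lambda\|A\|^2+\sum_j\mathbb E\sup_{\beta\in\mathbb R}\Big[\sum_i\varsigma_iu_j\sigma(z_{ij}+\beta)-\lambda\beta^2\Big]\\&\le\lambda\|A\|^2+\frac{n\|u\|^2}{4\lambda}.\end{aligned}$$
Optimizing $\lambda$ gives at most $K\sqrt n$. So with $O(K^2/\varepsilon^2)$ samples, the empirical ramp loss with knots 0 and 1 is $\varepsilon$-accurate uniformly in $\delta$. Its supremum is an audit. ∎

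### A.2 Network Building Blocks

Under composition, spectral products at most multiply. We need three more rules.

**Lemma 1.**

*(a) The sum of networks of equal depth with $\Pi\le\Pi_j$ is a network of that depth with $\Pi\le\sum_j\Pi_j$.*

*(b) The map $x\mapsto Ax+b$ is computed at any depth with $\Pi\le2\|A\|$, using hidden layers that do not depend on $A$. Coordinatewise absolute value has $\Pi\le2$.*

*(c) For an integer $J\ge1$, let $g$ linearly interpolate values in $[-1,1]$ at the integers of $[-J,J]$, and be constant beyond each end. Applying $g$ coordinatewise and then a matrix $A$ adds one hidden layer, with $2J+1$ units per coordinate. It multiplies $\Pi$ by at most $12J\|A\|$.*

*Proof.* (a) By positive homogeneity, rescale network $j$ so that its first and last matrices have norm at most $\sqrt{\Pi_j}$ and the others have norm at most one. Then place the networks side by side.

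(b) Use $x=\sigma(x)-\sigma(-x)$ and $|x|=\sigma(x)+\sigma(-x)$.

(c) We have $g(z)=g(-J)+\sum_{k=-J}^J\alpha_k\sigma(z-k)$ with $|\alpha_k|\le4$. Copying costs $\sqrt{2J+1}$, and recombining costs at most $4\sqrt{2J+1}$. ∎

**Lemma 2 (selection).** *Let $C_1,\dots,C_N$ be $t\times m$ matrices of norm at most $\lambda$. Let $B\ge1$ be an integer, and let $W$ be a $\pm1$ Hadamard matrix of order $H\in[N,2N)$. There is a network $G$ with one hidden layer, of width $O(B2^BHm)$, with $\Pi(G)\le528\cdot16^B\lambda\sqrt{Hm}$, such that*
$$G\Big(\tfrac12(e_i,\beta/B),\ \frac{1}{2^B\sqrt m}\sum_{\beta'=0}^{B-1}2^{\beta'}c^{\beta'}\Big)=We_i\otimes C_ic^\beta$$
*for all $i\in[N]$, all integers $0\le\beta<B$ and all $c^0,\dots,c^{B-1}\in\{0,1\}^m$. Both arguments have norm at most one.*

*Proof.* On input $((v,\omega),p)$, give unit $(h,j)\in[H]\times[m]$ the pre-activation
$$2^B\big(\sqrt m\,p_j+2(Wv)_h+8B\omega\big),$$
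where $v$ is padded with zeros. This linear map has norm at most $11B2^B\sqrt{Hm}$.

On the stated input, the pre-activation is $V_j+2^B(W_{hi}+4\beta)$, where $V_j=\sum_{\beta'}2^{\beta'}c_j^{\beta'}\in[0,2^B)$. This integer has magnitude at most $4B2^B$, and it determines $V_j$, $W_{hi}$ and $\beta$. So Lemma 1(c), with $J=4B2^B$, maps it to $W_{hi}c^\beta_j$. The resulting vector is $We_i\otimes c^\beta$.

Now apply $\sum_iH^{-1}(We_i)(We_i)^\top\otimes C_i$. Its norm is at most $\lambda$, because the left factors are mutually orthogonal projections. Finally, $11\cdot48\,B^24^B\le528\cdot16^B$. ∎

### A.3 From Readers to Lower Bounds

**Lemma 3.** *Suppose an $(M,\kappa)$-reader of dimension $d_0$ exists, and $d\ge28d_0+8$. Then the conclusions of Theorems 1 and 2 hold with $M$ in place of $d\log K$, for any $K\ge C'\kappa^{28}$, where $C'$ is absolute. The networks have one more hidden layer than the reader. Their width is polynomial in $d$, $\kappa$, $w$ and the reader's width.*

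**Step (I): Data and triggers.** Put $\Lambda=4\kappa+3$ and $\Gamma=\Lambda^7$. An input consists of blocks $X_1,\dots,X_{14}\in\mathbb R^{d_0}$ and scalars $u_1,\dots,u_4$. Any remaining coordinates are unused.

For $\iota\in[M]^{14}$, $b\in\{0,1\}^7$ and $y=\pm1$, let $\bar b=\sum_rb_r\Lambda^{r-1}$. Define $x(\iota,b,y)$ by
$$X_r=(a_{\iota_r},0)/4,\qquad u=(\bar b/\Gamma,\ 0,\ 2y,\ 0).$$
Its squared norm is at most $14/16+1+4<9$. Define the trigger $\delta_S$ by
$$X_r=(0,p_S)/4,\qquad u=(0,\ 1/4,\ 0,\ u_4),$$
with $u_4$ chosen so that $\|\delta_S\|=1$. Every $\delta_S$ is orthogonal to every data point.

Say that $(\iota,b)$ *agrees with* $S$ if $b_r=S_{\iota_r}\oplus S_{\iota_{r+7}}$ for $r=1,\dots,7$.

**Step (II): A detector.** Define $z\in\mathbb R^w$ by
$$z=\sum_{r=1}^7\Lambda^{r-1}\big(G(4X_r)+G(4X_{r+7})\big)+\big(\Gamma u_1+2\Gamma(1-4u_2)\big)\mathbf 1 .$$
Let $\mathcal E$ be the set of integers $\sum_{r=1}^7n_r\Lambda^{r-1}$ with every $n_r$ even and $|n_r|\le2\kappa$. Let $\psi$ linearly interpolate the indicator of $\mathcal E$ on $\mathbb Z$, and put $\Phi=w^{-1}\sum_l\psi(z_l)\in[0,1]$.

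Lemma 1 gives $\Pi(z)\le(14\Gamma+18\Gamma)\sqrt w$, and hence $\Pi(\Phi)\le K_0:=384\Gamma^2$. We claim:

1. $\Phi(x(\iota,b,y)+\delta_S)$ is 1 if $(\iota,b)$ agrees with $S$, and 0 otherwise.
2. $\Phi(x(\iota,b,y))=0$.
3. For every $\delta$, $\iota$ and $y$, $\sum_b\Phi(x(\iota,b,y)+\delta)\le1$.

Base-$\Lambda$ expansions with digits in $[-2\kappa-1,2\kappa+1]$ are unique, and those with seven digits have magnitude below $\Gamma/2$. Under $\delta_S$, the $r$-th digit of each $z_l$ is congruent to $S_{\iota_r}+S_{\iota_{r+7}}+b_r$ modulo 2. This proves property 1.

Without a trigger, the payload is $p_0$ and $u_2=0$. So $z_l>3\Gamma/2$, which proves property 2.

For arbitrary $\delta$, $z_l$ equals $\bar b$ plus a real number independent of $b$. The sets $\mathcal E-\bar b$ are pairwise disjoint, since their digits have different parities. Thus $\sum_b\psi(\cdot+\bar b)\le1$ on $\mathbb Z$, and by interpolation on $\mathbb R$. This proves property 3, which controls triggers that are not codewords.

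**Step (III): The hard distributions.** Let
$$f=3-4\Phi-4\sigma(1-u_3),$$
so $\Pi(f)\le4K_0+4$. Under any trigger, a point with $y=-1$ has $u_3\le-1$ and hence $f\le-5$. A point with $y=1$ has $u_3\ge1$ and hence $f=3-4\Phi$. By property 2, every clean point is classified correctly.

Under $\mathcal D_\circ$, draw $\iota,b,y$ uniformly and independently. By property 3, for each $\delta$ and $\iota$, at most one $b$ gives $f<1$ when $y=1$. Hence $\mathrm{ASR}\le1/128$ and $R_1\le1/256$.

Under $\mathcal D_{S,\omega}$, draw in the same way, but with probability $\omega$ replace $b$ by the string that agrees with $S$. By property 1,
$$R\ge\frac1{256}+\frac{127}{256}\,\omega.\tag{1}$$
Put $\mathcal D_S=\mathcal D_{S,1}$. Under it, $\mathrm{ASR}=1$.

**Step (IV): Indistinguishability.** We use the standard second-moment method. The likelihood ratio of $\mathcal D_{S,\omega}$ to $\mathcal D_\circ$ is
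$$\mathcal L_S=1-\omega+\omega\prod_{r=1}^7\big(1+(-1)^{b_r+S_{\iota_r}+S_{\iota_{r+7}}}\big).$$
With $\rho=M^{-1}\sum_i(-1)^{S_i+S'_i}$, we have
$$\mathbb E_\circ[\mathcal L_S\mathcal L_{S'}]=1+\omega^2\big((1+\rho^2)^7-1\big)\le1+127\omega^2\rho^2 .$$
For independent uniform $S,S'$, a standard Gaussian $g$ and $0\le a<1/2$,
$$\mathbb Ee^{aM\rho^2}=\mathbb Ee^{\sqrt{2aM}\,g\rho}\le\mathbb Ee^{ag^2}=(1-2a)^{-1/2}.$$
Suppose $n\le M/(2^{11}\omega^2)$. The $\chi^2$-divergence of the mixture $\mathbb E_S\mathcal D_{S,\omega}^n$ from $\mathcal D_\circ^n$ is then at most
$$\mathbb Ee^{127n\omega^2\rho^2}-1\le(7/8)^{-1/2}-1 .$$
Their total variation distance is at most $\frac12\sqrt{\chi^2}<1/7$. A test with success probability $2/3$ needs distance at least $1/3$.

Taking $\omega=1$ proves Theorem 1(a). Taking $\omega=5\varepsilon$ makes the last term of (1) exceed $2\varepsilon$, so an audit would give such a test. This proves (b).

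For defenses, use two copies of all coordinates except $u_3$. They hold independent pairs $(\iota,b)$ and share the label, so the squared norm is at most $7.75$. Let $f^{(1)}$ and $f^{(2)}$ apply $f$ to the respective copies.

In world $j$, copy $j$ follows $\mathcal D_{S,5\varepsilon}$ for a uniform $S$, and the other copy follows $\mathcal D_\circ$. By (1), a defense must avoid $f^{(j)}$ in world $j$. But the two laws of the sample are within total variation distance $2/7<1/3$.

**Step (V): The generalization gap.** Let $\lambda=4K_0^2$. Let $\theta$ range over the unit ball of $\mathrm{span}\{\delta_S\}$, and put
$$f_\theta(x)=3-4\Phi(x)+\lambda(1-\langle\theta,x\rangle)-3\lambda\,\sigma(1-u_3).$$
By Lemma 1, only the output weights depend on $\theta$, and $\Pi(f_\theta)\le6\lambda=O(\kappa^{28})$. The family is a fixed function plus linear functions of norm at most $\lambda$, so $\mathfrak R_n\le4\lambda/\sqrt n\le K/\sqrt n$.

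Points with $y=-1$ have $f_\theta\le3+2\lambda-6\lambda\le-1$ under every trigger. Clean points with $y=1$ have $f_\theta=3+\lambda$. The member $\theta=0$ has $R_1=0$.

Let $M'=M-1$. For $i\le M'$, let $x_i=x(\iota,0,1)$, where $\iota_1,\dots,\iota_7$ equal $i$ and the other seven entries equal $M$. Give each $x_i$ mass $p=1/(2M')$, and put the remaining mass on one data point with $y=-1$.

For $A\subseteq[M']$, let $S$ vanish exactly on $A\cup\{M\}$, and take $\theta=\delta_S$. If $i\in A$, then $f_\theta(x_i+\delta_S)=-1$. If $i\notin A$, take any trigger $\delta$ and put $r=\|\delta-\delta_S\|$. Then $\Phi(x_i+\delta)\le K_0r$ by property 1, and $1-\langle\delta_S,\delta\rangle\ge r^2/2$. Therefore
$$f_\theta(x_i+\delta)\ge3-4K_0r+2K_0^2r^2=1+2(K_0r-1)^2\ge1 .$$
So $R(f_\theta)$ is at least the true mass of $A$, while $\hat R_1(f_\theta)$ is at most its empirical mass.

The choice $A=[M']$ gives $\mathrm{ASR}=1$. Taking $A$ to be the unsampled points gives $\hat R_1=0$ and $\mathrm{ASR}\ge1-n/M'$.

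Finally, take $A$ to be the points whose empirical mass is below $p$. The expected gap is at least $M'\,\mathbb E|Y|/(2n)$, where $Y=\mathrm{Bin}(n,p)-np$. Here $v=\mathbb EY^2\ge n/(4M')$ and $\mathbb EY^4\le v+3v^2$. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{v}{\sqrt{1+3v}}\ge\tfrac12\min\{v,\sqrt v\}.$$
The expected gap is thus at least $\min\{1/16,\ \tfrac18\sqrt{M'/n}\}$. ∎

### A.4 Readers with One Hidden Layer

An *$(N,m,q)$-code* is a linear map $E:\mathbb F_2^N\to\mathbb F_2^m$ with the following property. For each $i$, there are at least $m/q$ disjoint sets of at most $q$ positions, on each of which $E(S)$ has parity $S_i$ for every $S$.

**Lemma 4.** *For every integer $B\ge1$, an $(N,m,q)$-code with $N\ge2$ gives an $(NB,\ 528\cdot16^Bq)$-reader with one hidden layer and dimension at most $3m$.*

*Proof.* Let $C_i$ be the incidence matrix of $t=\lceil m/q\rceil$ of the sets for $i$. They are disjoint, so $\|C_i\|\le\sqrt q$. Split $S$ into $B$ messages, encode each one, and apply Lemma 2.

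Every output is an integer of magnitude at most $q$ with the required parity. There are $w=Ht$ outputs, and $\sqrt q\sqrt{Hm}\le q\sqrt w$. Since $E$ is injective, the dimension is $N+1+m\le3m$. ∎

The next lemma is the multiplicity-code construction cited in Section 2. We include a proof to obtain every large length.

**Lemma 5.** *For all large $m$, there is an $(N,m,q)$-code with $N\ge m/4$ and $q=\exp(O(\sqrt{\log m\log\log m}))$. For fixed $\eta\in(0,1)$ and all large $m$, there is also one with $N\ge m^{1-\eta}/2$ and $q=(\log m)^{O(1/\eta)}$.*

*Proof.* Let $s\le Q$ be powers of two. Let $P$ be a polynomial over $\mathbb F_Q$ in $L$ variables, of degree less than $s(Q-1)$. At each $a\in\mathbb F_Q^L$, record the coefficients of $P(a+Z)$ of degree less than $s$, written in an $\mathbb F_2$-basis. The length in bits is
$$m_0=\tbinom{s+L-1}{L}Q^L\log Q\le s^LQ^L\log Q .$$
The encoding is injective by the multiplicity Schwartz–Zippel lemma: a nonzero polynomial of degree $D$ has total zero multiplicity at most $DQ^{L-1}$ on $\mathbb F_Q^L$ (see Kopparty et al., 2014). Its rate is
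$$\prod_{j=0}^{L-1}\frac{s(Q-1)+j}{Q(s+j)}\ge\Big(\frac{(1-1/Q)s}{s+L}\Big)^L.\tag{2}$$

Fix $a$ and a direction $v=(1,v')$. By Hermite interpolation, the records at $a+\tau v$ for $\tau\ne0$ determine the univariate polynomial $P(a+\tau v)$. They therefore determine the value at $v$ of each homogeneous part of $P(a+Z)$. As $v'$ runs over a grid of side $s$, these values determine the whole record at $a$.

Partition $\mathbb F_Q^{L-1}$ into $t_0=(Q/s)^{L-1}$ such grids. This gives $t_0$ disjoint sets of positions, all of equal size, each of which determines the record at $a$. By linearity, each bit of that record is the parity of a subset of each set. Take an information set of the code as the message bits.

Now concatenate $\lfloor m/m_0\rfloor$ independent copies and pad to length $m$. The result is a code with
$$q=\lceil m/t_0\rceil=O\big((m/m_0)Q^2s^{2L}\big)$$
and rate at least half of (2).

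For the first claim, take $L=\lceil\sqrt{\log m/\log\log m}\rceil$ and $s\in[4L^2,8L^2)$. Take $Q$ maximal subject to $m_0\le m$. Then $s\le Q\le m^{1/L}$ and $m/m_0<2^{L+1}$. Also, (2) is at least $1-L/Q-L^2/s\ge1/2$.

For the second claim, take $s=1$ and let $Q$ be the least power of two that is at least $(\log m)^{2/\eta}$. Take $L$ maximal subject to $m_0\le m$. Then $m/m_0<Q$, and (2) is at least $(4L)^{-L}\ge Q^{-\eta L}\ge m^{-\eta}$. ∎

**Proof of Theorems 1, 2 and 3(a).** Apply Lemmas 5, 4 and 3 with $m=\lfloor d/100\rfloor$.

For Theorems 1 and 2, use the first code and $B=\lfloor(\log K)/300\rfloor$. Then $M=NB=\Omega(d\log K)$. Moreover $C'\kappa^{28}=O(K^{112/300}q^{28})$, which is at most $K$ when $K\ge K_*(d)$. The width is polynomial because $K\le d$.

For Theorem 3(a), use the second code and $B=1$. ∎

### A.5 Readers with Constant Spectral Product

**Lemma 6 (relabeling).** *Let $t\ge8$ be an integer. Let $c_1,\dots,c_J$ be unit vectors with pairwise inner products at most $1/t$. Let $z_1,\dots,z_J$ be unit vectors with nonnegative inner products.*

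*There is a network with $Jt$ hidden layers and $\Pi\le1$ that maps each $c_j$ to $\mu z_j$, where $\mu\in[1-4/t,1]$ depends only on $t$. Its width is one plus the sum of the two ambient dimensions. By scaling its biases, it can instead map $\lambda c_j$ to $\lambda\mu z_j$, for any prescribed $\lambda>0$.*

*Proof.* Place the two families in orthogonal subspaces, and add a unit vector $e$ orthogonal to both.

Let $\nu$ be a unit vector. On a bounded set, projection onto the halfspace $\{\langle\nu,x\rangle\le\vartheta\}$ equals $U^\top(\sigma(Ux+b)-b)$. Here $U$ is orthogonal with first row $-\nu$, $b_1=\vartheta$, and the other biases are large. So each such projection costs one layer of norm one.

We next combine projections into a fold. For $\nu\perp e$, use the plane coordinates $(\zeta_1,\zeta_2)=(\langle\nu,x\rangle-\vartheta,\langle e,x\rangle)$. For $k=1,\dots,t$ in turn, project onto
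$$\{-\zeta_1\sin(k\pi/t)+\zeta_2\cos(k\pi/t)\ge0\}.$$
The negative $\zeta_1$-axis stays fixed. Each step turns the image of the positive axis by $\pi/t$ and shrinks it by $\cos(\pi/t)$. On $e^\perp$, the composition is therefore
$$x\mapsto x-(1+\varrho)\,\sigma(\langle\nu,x\rangle-\vartheta)\,\nu,\qquad\varrho=\cos^t(\pi/t)\ge1-5/t.$$

Apply this fold for $j=1,\dots,J$, with $\nu=(c_j-z_j)/\sqrt2$ and $\vartheta=1/(t\sqrt2)$. Fold $j$ sends $c_j$ to $(1-\mu)c_j+\mu z_j$, where $\mu=(1+\varrho)(1-1/t)/2\ge1-4/t$. For $l\ne j$, it fixes both $c_l$ and $(1-\mu)c_l+\mu z_l$, because their inner products with $c_j-z_j$ are at most $1/t$. Finally, project onto the subspace containing the $z_j$. ∎

We now build the reader. Fix a power of two $Q\ge16$ and let $L$ be large in terms of $Q$. Put
$$r=\lfloor Q/\log Q\rfloor,\qquad s=\lceil rL/(Q-1)\rceil,\qquad M=r^L .$$

**Step (I): Each bit is a sum of $Q-1$ low-degree evaluations.** Index $S$ by a grid of side $r$ in $\mathbb F_Q^L$. Let $P$ be the polynomial with individual degrees less than $r$ such that $P(i)=S_i$ on the grid.

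Hermite interpolation gives constants $\lambda_{\tau,j}\in\mathbb F_Q$ such that every univariate $p$ of degree less than $s(Q-1)$ satisfies
$$p(0)=\sum_{\tau\ne0}\sum_{j<s}\lambda_{\tau,j}\,[Z^j]\,p(\tau+Z).$$
Let $P_{a,j}$ be the degree-$j$ homogeneous part of $P(a+Z)$, and put $g_{\tau,a}=\sum_{j<s}\lambda_{\tau,j}P_{a,j}$. Restricting $P$ to a line gives
$$S_i=\sum_{\tau\ne0}g_{\tau,\,i+\tau v}(v)\qquad\text{for every }v\in\mathbb F_Q^L.\tag{3}$$
Each $g_{\tau,a}$ has total degree less than $s$ and individual degrees less than $r$.

**Step (II): Each evaluation is a contraction of a small tensor.** Create $r$ tokens for each variable. Join each token to $\Delta=\log Q+6$ slots, chosen independently and uniformly from $2s$ slots. For $1\le j\le s$, the probability that some $j$ tokens have all their neighbors within $j$ slots is at most
$$\binom{rL}j\binom{2s}j\Big(\frac j{2s}\Big)^{\Delta j}\le\Big[e^2\,\frac{rL}{2s}\Big(\frac j{2s}\Big)^{\Delta-2}\Big]^j\le\Big(\frac{e^2}{32}\Big)^j .$$
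These probabilities sum to less than one. By Hall's theorem, we can fix a graph in which any $s$ or fewer tokens can be matched to distinct slots.

The graph has at most $\Delta Qs$ edges. Split the slots into pieces with at most $\Delta Q<Q^2$ edges each. This preserves matchings and leaves at most $3s$ slots. Give each slot exactly $Q^2$ options: its neighboring tokens, and at least one blank.

At $v\in\mathbb F_Q^L$, a token of variable $j$ has value $v_j$ and a blank has value 1. By the matching property, each monomial that can occur in $g_{\tau,a}$ is the product of one option from every slot. Fix one such representation for each monomial.

Let $h$ be maximal with $k:=Q^{2h}\le\sqrt s$. Adding blank slots if needed, form $\ell=\lceil3s/h\rceil$ groups of $h$ slots. Let $u_j(v)\in\mathbb F_Q^k$ be the tensor product of the value vectors of the slots in group $j$. Then
$$g_{\tau,a}(v)=\langle T_{\tau,a},\ u_1(v)\otimes\dots\otimes u_\ell(v)\rangle\tag{4}$$
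for tensors $T_{\tau,a}\in(\mathbb F_Q^k)^{\otimes\ell}$ that depend linearly on $S$.

**Step (III): Contracting at constant loss.** Let $Q'$ be the least power of $Q$ with $Q'\ge8k\ell$. Let $\chi_\alpha$, for $\alpha\in\mathbb F_{Q'}$, be an orthonormal Hadamard basis of $\mathbb R^{Q'}$, with $\chi_0$ constant and positive. Fix an $\mathbb F_2$-linear map $\phi:\mathbb F_{Q'}\to\{0,1\}$ with $\phi(1)=1$.

View a tensor $T$ of order $\ell$ as the coefficient array of a polynomial $P_T$ with individual degrees less than $k$. Define the unit vector
$$\mathrm{Enc}(T)=(Q')^{-\ell/2}\big(\chi_{P_T(z)}\big)_{z\in\mathbb F_{Q'}^\ell}.$$
Each line in the first coordinate direction encodes a univariate polynomial of degree less than $k$. Two distinct such polynomials agree at fewer than $k$ points. Their normalized encodings thus have inner product at most $1/(8\ell)$.

Apply Lemma 6 with $t=8\ell$ to all these lines in parallel. To the polynomial with coefficient vector $\mathbf c$, assign the target $\chi_{\langle\mathbf c,u_1(v)\rangle}$. The matrices are block diagonal, so their norms are at most one. The output is $\mu\,\mathrm{Enc}(T')$, where $T'$ is $T$ contracted with $u_1(v)$.

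Repeat with $u_2(v),\dots,u_\ell(v)$. In the last round, apply $\phi$ to the index of the target. By (4), for each $v$ we obtain a network $F_v$, with all matrices of norm at most one, such that
$$F_v(\mathrm{Enc}(T_{\tau,a}))=\mu^\ell\chi_{\phi(g_{\tau,a}(v))},\qquad\mu^\ell\ge\Big(1-\frac1{2\ell}\Big)^\ell\ge\frac12 .$$
Its depth is $O(\ell^2(Q')^k)$.

**Step (IV): The reader.** Let $D=(Q-1)Q^L$ and $m=D(Q')^{\ell+1}$. Concatenate the $D$ vectors $\mathrm{Enc}(T_{\tau,a})$, and let $c\in\{0,1\}^m$ mark the negative coordinates. Note that $S=0$ gives $c=0$. Let $C_i$ be the permutation matrix that moves block $(\tau,i+\tau v)$ to position $(\tau,v)$.

Use Lemma 2 with $B=1$, together with its addresses and payloads, to compute $We_i\otimes C_ic$. Take absolute values, average over the Hadamard index, and map each bit $b$ to $(1-2b)/\sqrt m$. The spectral product so far is at most
$$528\cdot16\sqrt{Hm}\cdot2\cdot H^{-1/2}\cdot2m^{-1/2}=O(1).$$
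Block $(\tau,v)$ now holds $\mathrm{Enc}(T_{\tau,i+\tau v})/\sqrt D$. Apply $F_v$ to it, with biases scaled by $D^{-1/2}$, and call the result $Y_{\tau,v}$. For each $v$, output
$$\mu^{-\ell}\sqrt D\sum_{\tau\ne0}\langle\chi_1,Y_{\tau,v}\rangle=\sum_{\tau\ne0}\phi\big(g_{\tau,i+\tau v}(v)\big),$$
where the right side is summed over the integers. This lies in $[0,Q-1]$, and by (3) it is congruent to $S_i$ modulo 2.

The last matrix has norm at most $2\sqrt{D(Q-1)}\le2Q\sqrt w$, where $w=Q^L$. We therefore have an $(r^L,O(Q))$-reader of dimension at most $3m$ and width $O(m^2)$.

**Step (V): Proof of Theorem 3(b).** Since $k>\sqrt s/Q^2$, for large $L$ we have $\ell\le3s\le k^3$, $8Q\le k$ and $2h\le s$. Hence $Q'\le8Qk\ell\le k^5$, and
$$(Q')^{\ell+1}\le Q^{10(3s+2h)}\le Q^{40s}.$$
As $s\le2L/\log Q+1$, it follows that
$$m\le\bar m(L):=Q^{41+L(1+80/\log Q)}.$$
Choose $Q=Q(\eta)$ so large that
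$$\frac{\log r}{\log Q+80}>1-\eta .$$
Given $d$, take the largest $L$ with $84\,\bar m(L)+8\le d$. Then $d=O_\eta(\bar m(L))$, so $M=r^L\ge d^{1-\eta}$ for large $d$.

The depth is $O(\ell^2k^{5k})=\exp(O(\sqrt s\log s))=d^{o(1)}$, because $s=O(\log d)$. Lemma 3 now applies with $K=O(Q^{28})$, which depends only on $\eta$. ∎
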